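# Minimax Markovian Mirror Descent for Every Positive Recurrent Chain

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the minimization of a convex function from stochastic subgradients observed along one trajectory of a Markov chain. The subgradients are correct on average under the stationary distribution and are dominated by a possibly unbounded function of the state. For every irreducible positive recurrent chain on a countable state space, periodic or not, and for every horizon $T$, we determine the dimension-free minimax error up to universal constants. After normalization it equals $\inf_b\{\beta(b)+b/T\}$, where $\beta(b)$ measures the average distance to stationarity at a random time of mean $b$. A batched mirror descent attains this rate without drift conditions or continuity of the noise. The lower bound holds even if the algorithm knows the kernel and the whole trajectory in advance. For finite chains with bounded noise, the constant in the $T^{-1/2}$ rate is governed by the stationary average of the absolute row sums of the centered fundamental matrix. For countable chains, the $T^{-1/2}$ rate is attainable if and only if the noise bound, summed over one excursion, has a finite second moment.

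## 1 Introduction

Mirror descent [13, 3] minimizes a Lipschitz convex function at the rate $T^{-1/2}$ from $T$ independent noisy subgradients, and no method does better in high dimension. When the subgradients are sampled along a Markov chain, the error also depends on the chain. Duchi et al. [8] proved a bound of order $\sqrt{\tau_{\rm mix}/T}$, and Dorfman and Levy [7] matched it up to logarithms without knowing the mixing time $\tau_{\rm mix}$. Smooth objectives are treated in [4] under uniform ergodicity and in [11] under a forgetting condition.

Biyikoglu and Srikant [5], whose work is our starting point, showed that mixing is unnecessary. They allow periodic chains and unbounded subgradients, require convexity only of the averaged objective, and assume that the noise is Lipschitz in the parameter. For finite chains they obtain the leading term $\sqrt{(1+\|Y\|_\infty)/T}$, where $Y$ is the centered fundamental matrix. For countable chains they obtain the rate $T^{-1/2}$ under a geometric drift condition.

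These results give sufficient conditions. They do not say which chains admit the $T^{-1/2}$ rate, or which parameter is correct for a given chain. The known lower bounds do not settle this either. Those in [8, 9] use specially constructed sampling schemes. Even [10] gives a hitting-time lower bound for general finite chains, but it concerns smooth objectives, span-restricted algorithms, and noise of unrestricted size. To our knowledge, the minimax error of a given chain with a given noise bound has not been determined.

We prove the following.

**The Minimax Error of Every Chain:** Theorem 4.1 gives matching upper and lower bounds at every horizon, with universal constants. A second algorithm, which does not use the kernel and has one tuning parameter, loses only a factor $\log T$.

**The Correct Norm of the Fundamental Matrix:** For finite chains with bounded noise, the largest absolute row sum $\|Y\|_\infty$ is replaced by the stationary average of the absolute row sums. This average cannot be improved for any chain. In particular, every chain of period $d$ forces an error of order at least $\sqrt{d/T}$ for large $T$.

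**A Necessary and Sufficient Condition for the $T^{-1/2}$ Rate:** For countable chains, a second-moment condition on one excursion replaces geometric drift. When it fails, we obtain the exact slower rate.

The lower bound concerns the general oracle of [5], with no prescribed bound on the Lipschitz constant of the noise, and it uses high dimension. For narrower classes, such as subgradients of individually convex losses, we claim only the upper bounds.

Section 2 gives examples and Section 3 defines the problem. Section 4 states the main theorem and proves its upper bound, and Section 5 proves the lower bound. Sections 6 and 7 specialize to finite and countable chains. The remaining proofs are in the appendices.

## 2 Motivating Examples

**Example 2.1 (Cyclic availability).** Suppose groups of data sources become available in a fixed cycle of length $d$, as in federated learning [9]. The chain never mixes. The bound of [5] grows with $d$, although the rotation among groups adds no asymptotic variance. We show that this growth is unavoidable.

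**Example 2.2 (Random walks).** Suppose a token collects subgradients along a random walk on a connected 3-regular graph with $m$ vertices. On an expander, the spectral gap suggests an error $O(T^{-1/2})$ uniformly in $m$. We show that the error is at least of order $\sqrt{(\log m)/T}$ for large $T$.

**Example 2.3 (Long sessions).** Let $X_t$ decrease by one until it reaches $0$, and then jump to an independent length $\ell$ with $\mathbb P(\ell>k)\asymp k^{-\alpha}$. Let the noise bound grow like $x^\gamma$, where $\gamma\ge0$ and $\alpha>1+\gamma$. This chain may be periodic and has no geometric drift. We show that the $T^{-1/2}$ rate is attainable exactly when $\alpha>2(1+\gamma)$.

## 3 Problem Description and Assumptions

We write $\pi(\phi)=\sum_x\pi(x)\phi(x)$. The letters $c,C$ denote positive universal constants that may change from line to line.

**Assumption 3.1.** The chain $\{X_t\}$ has a countable state space $\mathcal X$ and an irreducible, positive recurrent kernel $P$ with stationary distribution $\pi$.

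**Assumption 3.2.** The set $\Theta\subset\mathbb R^n$ is convex and compact. The prox-function $h$ is $\mu$-strongly convex for a norm $\|\cdot\|$, and its Bregman divergence satisfies $D_h(\theta,\vartheta_0)\le M$ on $\Theta$. The updates
$$\vartheta_{i+1}=\arg\min_{\theta\in\Theta}\ \langle\hat g_i,\theta\rangle+\epsilon^{-1}D_h(\theta,\vartheta_i)\tag{1}$$
are well defined and stay in the domain of $\nabla h$.

Put $R=\sqrt{2M/\mu}$, so that $\Theta$ has diameter at most $2R$. We use the standard inequality [3], valid for arbitrary vectors $\hat g_i$ and all $\theta\in\Theta$:
$$\sum_{i<N}\langle\hat g_i,\vartheta_i-\theta\rangle\le\frac M\epsilon+\frac\epsilon{2\mu}\sum_{i<N}\|\hat g_i\|_*^2.\tag{2}$$

**Assumption 3.3.** The objective $\bar f$ is convex on $\Theta$ and has a minimizer $\theta^\star$. The oracle $g$ is measurable and satisfies
$$\bar g(\theta):=\sum_x\pi(x)g(\theta,x)\in\partial\bar f(\theta),\qquad \|g(\theta,x)\|_*\le A(x).$$
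The envelope $A$ has finite mean $\bar A=\pi(A)>0$, and $A\ge\bar A/2$.

*Remark.* Constant envelopes satisfy the last condition. So does $A_1+\pi(A_1)$, for any nonzero integrable envelope $A_1$.

At each time $t<T$, a possibly randomized algorithm chooses $\theta_t\in\Theta$ and observes $X_t$ and $g(\theta_t,X_t)$. It then outputs $\theta_T\in\Theta$. It may depend on $P$ and $A$. With $\Theta$ the Euclidean ball of radius $R$ and $X_0\sim\pi$, the **minimax error** is
$$\mathcal E_T=\sup_n\ \inf_{\text{algorithms}}\ \sup_{(\bar f,g)}\ \mathbb E[\bar f(\theta_T)-\bar f(\theta^\star)].$$
The kernel and the envelope are fixed in this definition.

We measure time by the size of the noise. Put $a=A/\bar A\ge1/2$ and $\nu(x)=\pi(x)a(x)$. Let $Z_s$ be the continuous-time process that visits $X_0,X_1,\dots$ in order and stays at $X_t$ for an independent exponential time of mean $a(X_t)$. Every step of $X$ counts as a jump of $Z$, even a step from a state to itself. The process $Z$ has stationary law $\nu$ and bounded generator $L=a^{-1}(P-I)$.

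Let $\zeta_b$ be an independent exponential time of mean $b$. Then $K_b=(I-bL)^{-1}$ is the kernel from $Z_0$ to $Z_{\zeta_b}$. Define
$$\Delta_b(x)=\sup_{S\subset\mathcal X}|K_b(x,S)-\nu(S)|,\qquad q_b(x)=\frac{a(x)}{a(x)+b},\qquad\beta_b=\Delta_b+q_b.$$
Here $q_b(x)$ is the probability that no jump occurs before $\zeta_b$. Finally, set
$$\beta(b)=\nu(\beta_b),\qquad\Phi(T)=\inf_{b>0}\Big\{\beta(b)+\frac bT\Big\}.$$
We always have $1/(1+2b)\le\beta(b)\le2$. For constant $A$, we have $\nu=\pi$ and $K_b=\frac1{b+1}\sum_{t\ge0}(\frac b{b+1})^tP^t$.

## 4 Convergence Analysis

**Theorem 4.1.** *For every kernel $P$ and envelope $A$ as in Assumptions 3.1 and 3.3, and every $T\ge1$,*
$$c\,\bar AR\,\Phi(T)\ \le\ \mathcal E_T\ \le\ C\,\bar AR\,\Phi(T).$$
*The lower bound also holds for algorithms that are given the whole trajectory in advance.*

The upper bound follows from Theorem 4.4 below, and the lower bound is proved in Section 5. We begin with three properties of $\beta$. The third is an averaged form of the link between mixing and stopping times studied in [1, 14].

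**Lemma 4.2.**

*(i) If $w\le b$, then $\beta_b\le\beta_w\le(2b/w)\beta_b$ pointwise.*

*(ii) Let $Z_0\sim\nu$, and let $\phi:\mathcal X\to\mathbb R^n$ satisfy $\|\phi\|_2\le1$. The function $\phi$ may depend on the information $\mathcal F_0$ available at time $0$. Then $I_b=b^{-1}\int_0^b(\phi(Z_s)-\nu(\phi))\,ds$ satisfies*
$$\mathbb E\|\mathbb E[I_b\mid\mathcal F_0]\|_2\le6\beta(b),\qquad\mathbb E\|I_b\|_2^2\le24\beta(b).$$

*(iii) The set $G=\{\beta_b\le4\beta(b)\}$ has $\nu(G)\ge3/4$. If $\sigma$ is a finite stopping time with $Z_\sigma\in G$, then for every set $B$,*
$$\nu(B)\,\mathbb P_\nu(\zeta_b<\sigma)\le\mathbb P_\nu(\zeta_b<\sigma,\ Z_{\zeta_b}\in B)+4\beta(b).$$

*Proof.* (i) For all $b,w>0$, the resolvent identity $K_w=\frac bwK_b+(1-\frac bw)K_bK_w$ gives $\Delta_w\le(\frac bw+|1-\frac bw|)\Delta_b$. This yields both inequalities for $\Delta$. For $q$ they are immediate.

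(ii) Put $V=K_b\phi-\nu(\phi)$. Then $\|V\|_2\le2\Delta_b$, and $V$ solves the discounted Poisson equation $\phi-\nu(\phi)=V-bLV$. Dynkin's formula gives
$$\mathbb E\Big[\int_s^b(\phi(Z_t)-\nu(\phi))\,dt\,\Big|\,\mathcal F_s\Big]=\mathbb E\Big[\int_s^bV(Z_t)\,dt+bV(Z_s)-bV(Z_b)\,\Big|\,\mathcal F_s\Big].$$
By stationarity, this vector has expected norm at most $6b\beta(b)$. Taking $s=0$ gives the first claim. For the second, take its inner product with $2(\phi(Z_s)-\nu(\phi))$ and integrate over $s\in[0,b]$. The result has mean $\mathbb E\|bI_b\|_2^2$, which is therefore at most $24b^2\beta(b)$.

(iii) The first claim is Markov's inequality. For the second, split $\nu(B)=\mathbb P_\nu(Z_{\zeta_b}\in B)$ according to whether $\zeta_b<\sigma$. On $\{\zeta_b\ge\sigma\}$, the conditional probability of ending in $B$ is $K_b(Z_\sigma,B)\le\nu(B)+4\beta(b)$. ∎

**Corollary 4.3.** *Let $\Gamma=\sup_b b\beta(b)\in(0,\infty]$. Then*
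$$\mathcal E_T\le C\bar AR\sqrt{\Gamma/T}\quad\text{for all }T,\qquad\liminf_{T\to\infty}\sqrt T\,\mathcal E_T\ge c\bar AR\sqrt\Gamma.$$

*Proof.* Clearly $\Phi(T)\le2\sqrt{\Gamma/T}$. For any $w>0$, applying Lemma 4.2(i) separately to $b\le w$ and $b\ge w$ gives $\Phi(T)\ge\min\{\beta(w),\sqrt{2w\beta(w)/T}\}$. Now apply Theorem 4.1. ∎

### 4.1 A Batched Mirror Descent Algorithm

The algorithm combines splitting with Kac's formula (see [12]), using a regeneration set that depends on the current state. It simulates $Z$ by drawing the holding times itself.

Fix $b\le T/20$ with $\beta:=\beta(b)\le1/64$. Put $r=b\beta$ and $w=64r\le b$, and let $G$ be as in Lemma 4.2(iii). Define
$$K_w^+(x,y)=K_w(x,y)-q_w(x)\mathbb 1\{y=x\},\qquad B_x=\{y\in G:K_w^+(x,y)\ge\nu(y)/2\}.$$
Thus $K_w^+(x,y)$ is the probability of being at $y$ at time $\zeta_w$ after at least one jump.

For $x\in G$, Lemma 4.2(i) gives $\beta_w(x)\le1/8$. The set $S=\{y:K_w^+(x,y)<\nu(y)/2\}$ therefore satisfies $\nu(S)/2\le\nu(S)-K_w^+(x,S)\le1/8$. Hence $\nu(B_x)\ge1/2$.

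Write $\phi_i(y)=g(\vartheta_i,y)/A(y)$, so that $\|\phi_i\|_*\le1$ and $\nu(\phi_i)=\bar g(\vartheta_i)/\bar A$. Round $i$ has four steps.

1. **Idle** until $Z$ is in $G$. Call the current state $x$ and put $B=B_x$.
2. **Wait** for an independent exponential time of mean $w$. If $Z$ has jumped during this time and is now at $y\in B$, accept with probability $\nu(y)/(2K_w^+(x,y))$. Otherwise reject.
3. **Collect.** After a rejection, set $\hat g_i=0$. After an acceptance, reset the time origin and let $\ell[s,t]=\int_s^t\mathbb 1_B(Z_u)\,du$. Run until $\sigma=\min\{\sigma_0,b\}$, where $\sigma_0=\inf\{s:\ell[0,s]>r\}$. Set $\hat g_i=\frac2r\int_0^\sigma\phi_i(Z_s)\,ds$.
4. **Update** by (1).

At each step of $X$, the query is the iterate that is current when the holding interval begins. Acceptance requires a jump, so every subgradient used in step 3 was queried at $\vartheta_i$.

Take $N=\lfloor T/(1056r)\rfloor\ge1$ and $\epsilon=\sqrt{M\mu/(32N)}$. If $N$ rounds finish within $T$ steps, output $\bar\vartheta=N^{-1}\sum_{i<N}\vartheta_i$. Otherwise, or if $b$ violates the two conditions above, output $\vartheta_0$.

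**Theorem 4.4.** *Let Assumptions 3.1–3.3 hold, and let the law of $X_0$ be at most $\Lambda\nu$. For every $b>0$,*
$$\mathbb E[\bar f(\theta_T)]-\bar f(\theta^\star)\le C\bar AR\Big(\beta(b)+\frac bT+\Lambda\beta(T/4)\Big).$$

*Proof.* Every point of $\Theta$ has suboptimality at most $2\bar AR$, so we may assume $b\le T/20$ and $\beta\le1/64$. In particular, $b\ge1$.

Condition on the history up to the end of step 1. The probability of accepting at $y$ is exactly $\frac12\nu(y)\mathbb 1_B(y)$. For the two-sided stationary version of $Z$ and any bounded $\phi$, shifting time by $s$ gives
$$\begin{aligned}\mathbb E_\nu\Big[\mathbb 1_B(Z_0)\int_0^\sigma\phi(Z_s)\,ds\Big]&=\mathbb E_\nu\Big[\phi(Z_0)\int_0^b\mathbb 1_B(Z_{-s})\mathbb 1\{\ell[-s,0]\le r\}\,ds\Big]\\&=\mathbb E_\nu\big[\phi(Z_0)\min\{r,\ell[-b,0]\}\big].\end{aligned}\tag{3}$$

We have $\mathbb P_\nu(\zeta_b<\sigma_0,Z_{\zeta_b}\in B)\le r/b=\beta$ and $Z_{\sigma_0}\in B\subset G$. Lemma 4.2(iii) thus gives $\mathbb P_\nu(\zeta_b<\sigma_0)\le10\beta$. Since
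$$\min\{1,u\}\le\tfrac85(1-e^{-u})\qquad(u\ge0),\tag{4}$$
it follows that $\mathbb E_\nu\sigma\le16r$.

By (3), the conditional mean of $\hat g_i$ differs from $\nu(\phi_i)$ in dual norm by at most
$$\mathbb P_\nu(\ell[0,b]<r)\le\mathbb P_\nu(\sigma=b)\le16\beta.$$
For the second moment, write $\sigma^2=2\int_0^\sigma(\sigma-s)\,ds$. At a time $s<\sigma$, the remainder $\sigma-s$ is at most the duration of a new collection started at $s$. The Markov property and (3), applied to $\phi(y)=\mathbb E_y\sigma$, give
$$\mathbb E_\nu[\mathbb 1_B(Z_0)\sigma^2]\le2r\,\mathbb E_\nu\sigma\le32r^2.$$
So the duration of step 3 has conditional mean at most $r/2$ and conditional second moment at most $16r^2$. Also $\mathbb E\|\hat g_i\|_*^2\le64$.

Suppose the $N$ rounds are always run to completion. Convexity and (2) give
$$\mathbb E[\bar f(\bar\vartheta)]-\bar f(\theta^\star)\le\bar AR\,(32\beta+8/\sqrt N)\le C\bar AR\,(\beta+b/T),$$
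because $1/N\le C\beta b/T$.

It remains to bound the probability that the rounds do not finish. Idling takes place only outside $G$, so they finish unless one of three events occurs.

- The first $T$ holding times sum to less than $T/4$. Since $a\ge1/2$, Chebyshev's inequality bounds the probability by $4/T$.
- Waiting and collecting in the $N$ rounds take more than $T/16\ge66Nr$. Each round contributes conditional mean at most $65r$ and conditional second moment at most $Cr^2$. Chebyshev's inequality for martingales bounds the probability by $C/N\le Cb/T$.
- The process spends at most half of $[0,T/4]$ in $G$. By Lemma 4.2(ii), the probability is at most $384\Lambda\beta(T/4)$.

Adding $2\bar AR$ times these probabilities completes the proof. ∎

Since $\pi\le2\nu$ and $\beta(T/4)\le\beta(b)+8b/T$, this proves the upper bound in Theorem 4.1. For a fixed initial state $x_0$, take $\Lambda=1/\nu(x_0)$. The additional term is then $O(1/T)$ whenever $\Gamma<\infty$.

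### 4.2 Unknown Kernels

Running the multilevel method of Dorfman and Levy [7] along $Z$ removes the need to know $P$.

**Theorem 4.5.** *In the Euclidean setting with $X_0\sim\pi$, there is an algorithm that observes only $g(\theta_t,X_t)$ and $A(X_t)$, takes as inputs $\bar A,R,T$ and a parameter $b$, and has expected error at most $C\log(2T)\,\mathcal E_T$ for a suitable $b$.*

*Proof.* See Appendix A. ∎

## 5 A Matching Lower Bound for Every Chain

For $H\subset\mathcal X^2$, let $N_T(H)$ be the largest $k$ for which there are times
$$0\le s_1<t_1<\dots<s_k<t_k<T\quad\text{with}\quad(X_{s_i},X_{t_i})\in H\text{ for all }i.$$
The sequence $\mathbb E_\pi N_T(H)$ is superadditive. Hence the rate $\rho(H)=\lim_T\mathbb E_\pi N_T(H)/T$ exists, and $\mathbb E_\pi N_T(H)\le T\rho(H)$.

We first show that large sets of pairs with small rates make optimization hard. We then find such sets in every chain.

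### 5.1 From Rare Pairs to Hard Objectives

We use Nemirovski's maximum of linear functions [13], random rotations as in [16], and alternation between two sources as in [2, 10]. The additional feature is that the second source depends on the state at which the first was read. To enforce this, responses carry a tag that identifies the state. Encoding samples in the iterates also appears in generalization lower bounds for gradient methods [15].

**Lemma 5.1.** *Let $U_1,U_2,\dots$ be disjoint subsets of $\mathcal X$. For each $x$ in their union, let $S_x\subset\mathcal X$ satisfy $\nu(S_x)\ge\kappa>0$. Put $H_k=\{(x,y):x\in U_k,\ y\in S_x\}$. Then, even for algorithms that know the trajectory,*
$$\mathcal E_T\ge\frac{\kappa\bar AR}7\Big(\sum_k\frac{\nu(U_k)^2}{1+T\rho(H_k)}\Big)^{1/2}.$$

*Proof.* Shrinking $U_k$ cannot increase $\rho(H_k)$. By approximation, we may assume that there are finitely many $U_k$, each finite and nonempty. Put
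$$\gamma_k=\kappa\nu(U_k)/\sqrt2,\qquad m_k=\lfloor2T\rho(H_k)\rfloor+1.$$
Choose $\eta_k>0$ proportional to $\gamma_k/m_k$ with $\sum_k3m_k\eta_k^2=R^2$. Let $\delta>0$ and $\omega=5\delta\max_k|U_k|$.

*Step 1: the instance.* Each $k$ has its own block of coordinates, and the blocks together form $\mathbb R^{n_0}$. We describe one block and drop the index $k$.

Take orthonormal vectors $e_j$ for $1\le j\le2m$, and $e_{j,x}$ for odd $j$ and $x\in U$. For even $j$, put $u_j=e_j$. For odd $j$, put
$$v_{j,x}=\frac{e_j+e_{j,x}}{\sqrt2},\qquad u_j=\sum_{x\in U}\frac{\nu(x)}{\nu(U)}v_{j,x}.$$
The $u_j$ are orthogonal, and $1/2\le\|u_j\|^2\le1$. Define
$$F(z)=\max\Big\{-\eta,\ \max_{1\le j\le2m}\big(\langle u_j,z\rangle-j\omega\big)\Big\}.$$
Its minimum $-\eta$ is attained at $-\eta\sum_ju_j/\|u_j\|^2$, a point of squared norm at most $3m\eta^2$.

Let $j(z)$ be the smallest index attaining $F(z)$, with $j(z)=0$ if there is none. When $j=j(z)$ is even and positive, let $x(z)$ maximize $|\langle e_{j-1,x},z\rangle|$ over $x\in U$, breaking ties in a fixed order. With $j=j(z)$, set
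$$\chi(z,y)=\begin{cases}0,&j=0,\\ \mathbb 1_U(y)\,v_{j,y}/\nu(U),&j\text{ odd},\\ \mathbb 1_{S_{x(z)}}(y)\,u_j/\nu(S_{x(z)}),&j\text{ even and positive}.\end{cases}$$
In each case, $\sum_y\nu(y)\chi(z,y)\in\partial F(z)$.

Combine the blocks by setting $f_0=\bar A\sum_k\gamma_kF_k$ and $g_0(z,y)=A(y)\sum_k\gamma_k\chi_k(z,y)$. Then $\sum_y\pi(y)g_0(z,y)\in\partial f_0(z)$, and
$$\frac{\|g_0(z,y)\|^2}{A(y)^2}\le\sum_k\frac{\kappa^2\mathbb 1_{U_k}(y)+\nu(U_k)^2}2\le1.$$
For a uniformly random linear isometry $O:\mathbb R^{n_0}\to\mathbb R^n$, put
$$\bar f(\theta)=f_0(O^\top\theta),\qquad g(\theta,y)=Og_0(O^\top\theta,y).$$
This instance satisfies Assumption 3.3, and its minimum over the ball is $-\bar A\sum_k\gamma_k\eta_k$.

*Step 2: queries stay near the span of the responses.* Write $z_t=O^\top\theta_t$. We claim that, with probability tending to one as $n\to\infty$, uniformly over algorithms,
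$$\operatorname{dist}\big(z_t,\ \operatorname{span}\{g_0(z_s,X_s):s<t\}\big)\le\delta\quad\text{for all }t\le T.\tag{5}$$

Fix the trajectory and the algorithm's random seed. Each $g_0(\cdot,y)$ takes finitely many values, and their number is bounded independently of $y$ and $n$. So the number of candidate sequences $(p_0,\dots,p_{T-1})$ of values of $g_0$ is bounded independently of $n$.

Fix one candidate sequence. Let $\theta$ be the point the algorithm would choose after receiving $Op_0,\dots,Op_{t-1}$. Condition on these vectors. For each unit vector $e$ orthogonal to $p_0,\dots,p_{t-1}$, the vector $Oe$ is uniform on the unit sphere of a space of dimension at least $n-n_0$. The expected squared distance from $O^\top\theta$ to $\operatorname{span}\{p_s:s<t\}$ is therefore at most $n_0R^2/(n-n_0)$. Markov's inequality and a union bound over candidates and times prove the claim.

*Step 3: progress requires pairs in $H$.* Assume (5) and consider one block. Say that level $j\ge1$ is *revealed* at time $t$ if $j(z_t)=j$ and $\chi(z_t,X_t)\ne0$. Let $J$ be the highest level revealed before time $t$, or $0$ if there is none. By (5), $|\langle u_j,z_t\rangle|\le\delta$ for $j>J$. Since $\omega>2\delta$, we get $j(z_t)\le J+1$. Thus the levels are first revealed in order, one at a time.

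Suppose an even level $j$ is first revealed at time $t$. Since $j$ attains the maximum,
$$\langle u_{j-1},z_t\rangle\le\langle u_j,z_t\rangle-\omega\le\delta-\omega.$$
Let $Q\subset U$ be the set of states at which level $j-1$ has been revealed. Let $z'$ be a point of the span in (5) within distance $\delta$ of $z_t$. Its component in the coordinates of level $j-1$ has the form $\sum_{x\in Q}\alpha_xv_{j-1,x}$, and
$$\sum_{x\in Q}|\alpha_x|\ge|\langle u_{j-1},z'\rangle|\ge\omega-2\delta\ge3\delta|U|.$$
Hence some $x\in Q$ has $|\langle e_{j-1,x},z_t\rangle|\ge3\delta/\sqrt2-\delta>\delta$. For $x\notin Q$, this quantity is at most $\delta$. Therefore $x(z_t)\in Q$.

It follows that level $j-1$ was revealed at some time $s<t$ with $(X_s,X_t)\in H$. If $j>2$, this $s$ is later than the first revelation of level $j-2$. So revealing level $2m$ requires $N_T(H)\ge m$.

By Markov's inequality, $\mathbb P(N_T(H_k)\ge m_k)\le1/2$. If level $2m_k$ is never revealed, (5) gives $F_k(z_T)\ge-\delta-2m_k\omega$. In all cases, $F_k(z_T)\ge-\eta_k$. Letting $n\to\infty$ and then $\delta\to0$, we obtain
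$$\mathcal E_T\ge\frac{\bar A}2\sum_k\gamma_k\eta_k=\frac{\bar AR}2\Big(\sum_k\frac{\gamma_k^2}{3m_k}\Big)^{1/2}.$$
The lemma follows from $m_k\le2(1+T\rho(H_k))$ and $\sqrt{48}<7$. ∎

*Remark.* The lemma remains true if each $g(\cdot,x)$ must be Lipschitz, as long as the Lipschitz constants are not prescribed. Indeed, $g_0(\cdot,y)$ is locally constant off finitely many hyperplanes that do not depend on $y$. Translate $f_0$ and $g_0$ by a uniform random vector of norm at most $\delta$, and mollify at scale $\delta'$. For each candidate sequence in Step 2, the queries are independent of the translation. So, with probability tending to one as $\delta'\to0$, mollification changes no response. The proof then applies with $2\delta$ in place of $\delta$.

### 5.2 Two Sources of Hardness

The first lemma handles slow states on many scales at once.

**Lemma 5.2.** *Let $b>0$, $\varphi:\mathcal X\to[0,1]$ and $\nu(B)\ge1/2$. Suppose that*
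$$\rho(\{\varphi>2\lambda\}\times B)\le\frac{\nu(\varphi>\lambda)}{b\lambda}\quad\text{for all }\lambda>0.$$
*Then $\mathcal E_T\ge c\bar AR\min\{\nu(\varphi),b/T\}$.*

*Proof.* Take $U_k=\{2^{-k}<\varphi\le2^{1-k}\}$ for $k\ge1$, and $S_x=B$. Then $\sum_k2^{-k}\nu(U_k)\ge\nu(\varphi)/2$. The hypothesis with $\lambda=2^{-k-1}$ gives
$$\sum_k4^{-k}(1+T\rho(H_k))\le\frac13+\frac Tb\sum_k2^{1-k}\nu(\varphi>2^{-k-1})\le\frac13+\frac{8T\nu(\varphi)}b.$$
By the Cauchy–Schwarz inequality,
$$\sum_k\frac{\nu(U_k)^2}{1+T\rho(H_k)}\ge\frac{\nu(\varphi)^2/4}{1/3+8T\nu(\varphi)/b}\ge c\min\{\nu(\varphi),b/T\}^2.$$
Now apply Lemma 5.1. ∎

The second lemma handles dependence that persists from typical states. An algorithm can choose in hindsight which earlier response to use, so we must control all pairs of times in a window together. We do this with two applications of Doob's inequality, as in Cairoli's inequality [6].

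**Lemma 5.3.** *Let $r>0$, and let $\psi:\mathcal X^2\to[0,1]$ satisfy $(\nu\otimes\nu)(\psi)\ge1/8$ and $\mathbb E_\nu\psi(Z_0,Z_s)\le s/r$ for all $s\ge0$. Then there is a set $H$ with $(\nu\otimes\nu)(H)\ge1/32$ and $\rho(H)\le C/r$.*

*Proof.* Let $w=10^{-7}r$. Given $(x,y)$, run the time reversal of $Z$ from $x$, and independently run $Z$ from $y$, each for an independent uniform time in $[0,w]$. Let $\tilde\psi(x,y)$ be the mean of $\psi$ at the two endpoints. Both runs preserve $\nu$, so $H_0=\{\tilde\psi\ge1/16\}$ has product measure at least $1/16$.

For the two-sided stationary process, put
$$W=w^{-2}\iint_{-w\le s'\le t'\le2w}\psi(Z_{s'},Z_{t'})\,ds'\,dt'.$$
Then $W\le9/2$ and $\mathbb EW\le9w/(2r)$, so $\mathbb EW^2\le21w/r$. Let $\mathcal F_I$ be the $\sigma$-field generated by $Z$ on the interval $I$. For $0\le s\le t\le w$, the Markov property gives
$$\tilde\psi(Z_s,Z_t)\le\mathbb E[W\mid\mathcal F_{[s,t]}]=\mathbb E\big[\mathbb E[W\mid\mathcal F_{(-\infty,t]}]\,\big|\,\mathcal F_{[s,\infty)}\big]\le\mathbb E[W^*\mid\mathcal F_{[s,\infty)}],$$
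where $W^*=\sup_t\mathbb E[W\mid\mathcal F_{(-\infty,t]}]$. Rational times suffice here, because the paths are right-continuous and piecewise constant.

Doob's $L^2$ inequality, applied forward in $t$ and backward in $s$, gives
$$\mathbb E\sup_{0\le s\le t<w}\tilde\psi(Z_s,Z_t)^2\le16\,\mathbb EW^2.$$
Let $\mathcal A$ be the event that $(Z_s,Z_t)\in H_0$ for some $0\le s\le t<w$. Then $\mathbb P_\nu(\mathcal A)\le16^3\cdot21w/r\le1/64$. Consequently, $U_0=\{x:\mathbb P_x(\mathcal A)\le1/2\}$ has $\nu(U_0)\ge31/32$. Put $H=H_0\cap(U_0\times\mathcal X)$, which has product measure at least $1/32$.

To bound $\rho(H)$, define stopping times as follows.

- $\alpha_1$ is the first time at which $Z$ is in $U_0$.
- $\sigma_i$ is the first $t\ge\alpha_i$ such that $(Z_s,Z_t)\in H_0$ for some $s\in[\alpha_i,t]$.
- $\alpha_{i+1}$ is the first jump time after $\sigma_i$ at which $Z$ lands in $U_0$.

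Given the past at $\alpha_i$, we have $\sigma_i-\alpha_i\ge w$ with probability at least $1/2$. Hence $\liminf_i\sigma_i/i\ge w/2$ almost surely.

By induction, in any sequence counted by $N_T(H)$, the holding interval of step $t_i$ begins no earlier than $\sigma_i$. By the ergodic theorem, the first $T$ holding times sum to $(1+o(1))T$. Thus $\limsup_TN_T(H)/T\le2/w$ almost surely. Since $N_T(H)/T\le1$, Fatou's lemma gives $\rho(H)\le2/w$. ∎

### 5.3 Proof of the Lower Bound in Theorem 4.1

It suffices to prove that, for every $b>0$,
$$\mathcal E_T\ge c\bar AR\min\{\beta(b),b/T\}.\tag{6}$$
Indeed, for $b=T\Phi(T)/2$, both terms in the minimum are at least $\Phi(T)/2$.

Write $\Delta=\Delta_b$ and $\bar\Delta=\nu(\Delta)$. For each $x$, let $Q_x=\{y:K_b(x,y)>\nu(y)\}$ and $V_x(y)=K_b(y,Q_x)-\nu(Q_x)$. Since $bLK_b=K_b-I$,
$$V_x(x)=\Delta(x),\qquad|V_x|\le\Delta,\qquad\nu(V_x)=0,\qquad LV_x\ge-1/b.\tag{7}$$

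*Case 1: $\nu(q_b)\ge\beta(b)/2$.* If $q_b(x)>2\lambda$, then $a(x)>2\lambda b$. Therefore
$$\rho(\{q_b>2\lambda\}\times\mathcal X)\le\pi(q_b>2\lambda)\le\frac{\nu(q_b>2\lambda)}{2\lambda b}.$$
Lemma 5.2 with $\varphi=q_b$ gives (6).

In the remaining cases, $\bar\Delta\ge\beta(b)/2$. Put $\varphi=(\Delta-2\bar\Delta)_+$.

*Case 2: $\nu(\varphi)\ge\bar\Delta/4$.* The set $B=\{\varphi=0\}$ has $\nu(B)\ge1/2$ by Markov's inequality. By (7),
$$\Delta(x)=V_x(x)\le PV_x(x)+a(x)/b\le P\Delta(x)+a(x)/b.$$
We now use Doob's downcrossing argument. Let the indicator $I_t$ switch to $1$ when $\varphi(X_t)>2\lambda$, and back to $0$ when $\varphi(X_t)\le\lambda$. Each completed run of ones lowers $\Delta$ by at least $\lambda$, and an unfinished run raises it by at most $1$. Hence
$$\lambda N_T(\{\varphi>2\lambda\}\times B)-1\le\sum_{t<T}I_t\big(\Delta(X_t)-\Delta(X_{t+1})\big).$$
Since $I_t$ is adapted and $I_t\le\mathbb 1\{\varphi(X_t)>\lambda\}$, the right side has mean at most $T\nu(\varphi>\lambda)/b$ under $\mathbb P_\pi$. Dividing by $\lambda T$ and letting $T\to\infty$ verifies the hypothesis of Lemma 5.2, which gives (6).

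*Case 3: $\nu(\varphi)<\bar\Delta/4$.* Put $F(x,y)=\Delta(y)-V_x(y)$. By (7), $0\le F(x,y)\le2\Delta(y)$ and $(\nu\otimes\nu)(F)=\bar\Delta$. Dynkin's formula gives $\mathbb E_xV_x(Z_s)\ge\Delta(x)-s/b$, so
$$\mathbb E_\nu F(Z_0,Z_s)\le s/b.$$
Let $\psi=\min\{1,F/(4\bar\Delta)\}$. Since $(F(x,y)-4\bar\Delta)_+\le2\varphi(y)$, we have $(\nu\otimes\nu)(\psi)\ge1/8$. Lemma 5.3 therefore applies with $r=b\bar\Delta$.

Let $S_x=\{y:(x,y)\in H\}$ for the resulting set $H$. The set $U_1=\{x:\nu(S_x)\ge1/64\}$ has $\nu(U_1)\ge1/64$. Lemma 5.1 gives
$$\mathcal E_T\ge c\bar AR\,(1+CT/r)^{-1/2}\ge c\bar AR\min\Big\{1,\sqrt{\bar\Delta b/T}\Big\}\ge c\bar AR\min\{\bar\Delta,b/T\}.$$
This proves (6) and completes the proof of Theorem 4.1. ∎

## 6 Finite-State and Irreducible Markov Chains

Let $\mathcal X$ be finite, and let $Y=(I-P+\mathbb 1\pi)^{-1}-\mathbb 1\pi$ as in [5]. Define
$$\Sigma^2=\sum_x\pi(x)A(x)^2+\sum_{x,y}\pi(x)A(x)\,|Y_{xy}|\,A(y).$$

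**Theorem 6.1.** *We have $\mathcal E_T\le CR\Sigma/\sqrt T$ for all $T$, and $\mathcal E_T\ge cR\Sigma/\sqrt T$ for all sufficiently large $T$.*

*Proof.* See Appendix B. ∎

For $A\equiv1$, the constant is $\Sigma^2=1+\sum_x\pi(x)\sum_y|Y_{xy}|$. We give three consequences in this case.

**Periodic chains.** Suppose the period is $d$, and number the cyclic classes starting from the class of $x$. Let $y_k$ be the sum of $Y_{xy}$ over class $k$. The identities $Y(I-P)=I-\mathbb 1\pi$ and $Y\mathbb 1=0$ give $y_k=(d-1-2k)/(2d)$ for $0\le k<d$. Hence $\sum_k|y_k|\ge(d-1)/4$ and $\Sigma^2\ge d/4$. The growth with $d$ in Example 2.1 is therefore necessary for every such chain and every algorithm.

**Two-state chains.** If $P_{01}=p$ and $P_{10}=q$, then $Y=(I-\mathbb 1\pi)/(p+q)$ and $\Sigma^2=1+4pq/(p+q)^3$. For $p=q$, this equals $1+\|Y\|_\infty$, as computed in [5, Example 5.3.1]. For $p=q^2\to0$, we have $\|Y\|_\infty\to\infty$ while $\Sigma^2\le5$.

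**Sparse graphs.** In Example 2.2, take $b=\frac14\log_2m$. The law $K_b(x,\cdot)$ puts at least half its mass within distance $2b$ of $x$, on at most $3\sqrt m$ vertices. Thus $\Gamma\ge c\log m$, and Corollary 4.3 gives the claimed lower bound, whatever the spectral gap.

## 7 Markov Chains with Countably Infinite State Spaces

Fix a state $z$. Let $\tau_z=\inf\{t>0:X_t=z\}$ and $\xi=\sum_{t<\tau_z}a(X_t)$. In this section, the constants implicit in $\asymp$ may depend on $P$, $A$ and $z$.

**Theorem 7.1.** *For $b\ge1$,*
$$\beta(b)\asymp\mathbb E_z\big[\xi\min\{1,\xi/b\}\big].$$
*Consequently:*

*(i) If $\mathbb E_z\xi^2<\infty$, then $\mathcal E_T\asymp RT^{-1/2}$. Otherwise, $\sqrt T\,\mathcal E_T\to\infty$.*

*(ii) Suppose $\mathbb P_z(\xi>u)\asymp u^{-p}$ as $u\to\infty$. Then, as $T\to\infty$, $\mathcal E_T\asymp RT^{-(1-1/p)}$ for $1<p<2$, and $\mathcal E_T\asymp R\sqrt{(\log T)/T}$ for $p=2$.*

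*Proof.* See Appendix B. ∎

The condition in (i) is the classical regenerative moment condition for the central limit theorem [12], applied to the envelope. Here it is necessary as well as sufficient. In Example 2.3, $\xi\asymp(1+\ell)^{1+\gamma}$, so $p=\alpha/(1+\gamma)$. This gives the stated threshold, and the rate $T^{-(1-(1+\gamma)/\alpha)}$ below it.

## 8 Conclusion

The coefficient $\beta$ determines the minimax error of convex optimization along every irreducible positive recurrent chain, at every horizon and up to universal constants. Periodicity, slow mixing and unbounded noise affect the error only through this function. Two questions remain. One is whether the logarithm in Theorem 4.5 can be reduced. The other is how large the dimension must be for the lower bound to hold on a given chain.

## References

1. D. Aldous, L. Lovász and P. Winkler. Mixing times for uniformly ergodic Markov chains. *Stochastic Process. Appl.* 71, 1997.
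2. Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.
3. A. Beck and M. Teboulle. Mirror descent and nonlinear projected subgradient methods for convex optimization. *Oper. Res. Lett.* 31, 2003.
4. A. Beznosikov, S. Samsonov, M. Sheshukova, A. Gasnikov, A. Naumov and E. Moulines. First order methods with Markovian noise: from acceleration to variational inequalities. arXiv:2305.15938, 2023.
5. Y. A. Biyikoglu and R. Srikant. Non-ergodic Markovian mirror descent with unbounded noise. arXiv:2610.34433, 2026.
6. R. Cairoli. Une inégalité pour martingales à indices multiples et ses applications. *Séminaire de Probabilités IV*, 1970.
7. R. Dorfman and K. Y. Levy. Adapting to mixing time in stochastic optimization with Markovian data. *ICML*, 2022.
8. J. C. Duchi, A. Agarwal, M. Johansson and M. I. Jordan. Ergodic mirror descent. *SIAM J. Optim.* 22, 2012.
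9. H. Eichner, T. Koren, H. B. McMahan, N. Srebro and K. Talwar. Semi-cyclic stochastic gradient descent. *ICML*, 2019.
10. M. Even. Stochastic gradient descent under Markovian sampling schemes. *ICML*, 2023.
11. G. Fort, A. Juditsky and J. Liang. Stochastic mirror descent under dependent observations. arXiv:2610.41251, 2026.
12. S. Meyn and R. L. Tweedie. *Markov Chains and Stochastic Stability*, 2nd ed. Cambridge University Press, 2009.
13. A. Nemirovski and D. Yudin. *Problem Complexity and Method Efficiency in Optimization*. Wiley, 1983.
14. Y. Peres and P. Sousi. Mixing times are hitting times of large sets. *J. Theoret. Probab.* 28, 2015.
15. M. Schliserman, U. Sherman and T. Koren. The dimension strikes back with gradients: generalization of gradient methods in stochastic convex optimization. arXiv:2401.12058, 2024.
16. B. Woodworth and N. Srebro. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

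## A Proof Omitted in Section 4

**Proof of Theorem 4.5.** Since $\pi\le2\nu$ and the error is nonnegative, we may assume $Z_0\sim\nu$ at the cost of a factor $2$. Let $b=2^J\le T$ for an integer $J\ge0$.

In round $i$, draw $j\in\{0,\dots,J\}$ with probability $2^{-j}$ for $j\ge1$ and $2^{-J}$ for $j=0$. The round lasts $2^j$ units of time. Define $\hat\phi_k$ by integrating $\phi_i(Z_s)$ over $2^k$ units from the start of the round, omitting the part before the first jump, and dividing by $2^k$. Set
$$\hat g_i=\hat\phi_0+\mathbb 1\{j\ge1\}\,2^j(\hat\phi_j-\hat\phi_{j-1}).$$
Take a projected gradient step of size $\sqrt2R/(\sum_{l\le i}\|\hat g_l\|^2)^{1/2}$, with no move if the denominator vanishes. These step sizes satisfy the AdaGrad inequality [7, Lemma 3.2]:
$$\sum_{i<N}\langle\hat g_i,\vartheta_i-\theta^\star\rangle\le2R\Big(2\sum_{i<N}\|\hat g_i\|^2\Big)^{1/2}.$$

The starting times of the rounds are independent of $Z$, so each round starts from the law $\nu$. The omitted part of $\hat\phi_k$ has norm at most $1$ and, by (4), expected norm at most $\frac85\nu(q_{2^k})$. Lemma 4.2(ii) therefore gives
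$$\mathbb E\|\hat\phi_k-\nu(\phi_i)\|^2\le C\beta(2^k).$$
Given the past, $\hat g_i$ has the same mean as $\hat\phi_J$. By the same lemma, its conditional bias has expected norm at most $8\beta(b)$. Lemma 4.2(i) and $b\beta(b)\ge1/3$ give
$$\mathbb E\|\hat g_i\|^2\le2+C\sum_{k\le J}2^k\beta(2^k)\le C(J+1)\,b\beta(b).$$

Take $N=\lfloor T/(8(J+1))\rfloor$. Output the average iterate if $N\ge1$ and the $N$ rounds finish, and output $\vartheta_0$ otherwise. Round lengths have mean at most $J+1$ and second moment at most $2b$. Their sum therefore exceeds $T/4$ with probability at most $16b/T$. The first $T$ holding times sum to less than $T/4$ with probability at most $4/T$. The expected error is thus at most
$$C\bar AR\Big(\beta(b)+\frac bT+(J+1)\sqrt{\frac{b\beta(b)}T}\Big)\le C\bar AR\,(J+1)\Big(\beta(b)+\frac bT\Big).$$
The right side is also a valid bound when $N=0$.

Restricting the infimum in $\Phi$ to powers of two in $[1,T]$ loses only a constant factor. This follows from Lemma 4.2(i) and from $\beta(b)+b/T\ge1/3$ outside $[1,T]$. The lower bound in Theorem 4.1 completes the proof. ∎

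## B Proofs Omitted in Sections 6 and 7

**Proof of Theorem 6.1.** Let $D=\operatorname{diag}(a)$ and
$$\tilde Y=(I-\mathbb 1\nu)\,YD\,(I-\mathbb 1\nu).$$
From $(I-P)Y=I-\mathbb 1\pi$ and $\pi D=\nu$, we get $-L\tilde Y=I-\mathbb 1\nu$. Since $K_b\to\mathbb 1\nu$ as $b\to\infty$,
$$b(K_b-\mathbb 1\nu)=(I-K_b)\tilde Y\longrightarrow\tilde Y.$$
Write $\|Q\|_\nu=\sum_{x,y}\nu(x)|Q_{xy}|$. Then $b\beta(b)\to\frac12\|\tilde Y\|_\nu+\nu(a)$. By Lemma 4.2(i), $\Gamma$ lies between this limit and twice this limit.

The definition of $\tilde Y$ gives $\|\tilde Y\|_\nu\le4\|YD\|_\nu$. Conversely, $\pi Y=0$ and $Y\mathbb 1=0$ give
$$YD=(I-\mathbb 1\pi)\,\tilde Y\,(I-D^{-1}\mathbb 1\nu).$$
Since $\pi\le2\nu$ and $1/a\le2$, this yields $\|YD\|_\nu\le9\|\tilde Y\|_\nu$.

Finally, $\Sigma^2=\bar A^2(\nu(a)+\|YD\|_\nu)$. Hence $c\Sigma^2\le\bar A^2\Gamma\le C\Sigma^2$, and Corollary 4.3 applies. ∎

**Proof of Theorem 7.1.** Let $\sigma_B$ be the first jump time at which $Z$ lands in $B$. Write $\sigma_z=\sigma_{\{z\}}$ and $p_b=\mathbb P_\nu(\zeta_b<\sigma_z)$.

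By the strong Markov property, the total variation distance between $K_b(x,\cdot)$ and $K_b(z,\cdot)$ is at most $\mathbb P_x(\zeta_b<\sigma_z)$. The same probability bounds $q_b(x)$. Averaging over $x$ gives $\Delta_b(z)\le p_b$, and then $\beta(b)\le3p_b$.

For the converse, fix a finite set $F$ with $\nu(F)\ge1/2$. Put $B=F\cap G$, so that $\nu(B)\ge1/4$. On the event $\{\zeta_b<\sigma_B,\ Z_{\zeta_b}\in B\}$, no jump has occurred before $\zeta_b$. Its probability is therefore at most $\nu(q_b)\le\beta(b)$. Lemma 4.2(iii) gives $\mathbb P_\nu(\zeta_b<\sigma_B)\le20\beta(b)$. Hence
$$p_b\le20\beta(b)+b^{-1}\max_{y\in F}\mathbb E_y\sigma_z.$$
The maximum is finite by irreducibility and $\mathbb E_z\sigma_z=1/\pi(z)$. Since $1/b\le3\beta(b)$ for $b\ge1$, we obtain $p_b\asymp\beta(b)$.

The cycle formula for the stationary law gives
$$p_b=\pi(z)\,\mathbb E_z\Psi(\sigma_z),\qquad\Psi(u)=\int_0^u(1-e^{-s/b})\,ds.$$
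The function $\Psi$ is convex and satisfies $c\min\{u,u^2/b\}\le\Psi(u)\le\min\{u,u^2/b\}$. Given the trajectory of $X$, the time $\sigma_z$ has mean $\xi$ and second moment at most $2\xi^2$. Jensen's inequality then gives
$$c\min\{\xi,\xi^2/b\}\le\mathbb E[\Psi(\sigma_z)\mid X]\le\min\{\xi,2\xi^2/b\}.$$
This proves the formula for $\beta$.

By monotone convergence, $\Gamma<\infty$ exactly when $\mathbb E_z\xi^2<\infty$, so (i) follows from Corollary 4.3. In (ii), integrating the tail gives $\beta(b)\asymp b^{1-p}$ for $p<2$, and $\beta(b)\asymp(\log b)/b$ for $p=2$ as $b\to\infty$. Minimizing $\beta(b)+b/T$ and applying Theorem 4.1 gives the stated rates. ∎
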